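# A Sharp Hautus Test for Estimating Bounded Trajectories of Set-valued Lur'e Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lur'e systems with a maximal monotone feedback, a $\gamma$-Lipschitz term and an unknown input. A Hautus-type formula assigns a number $\gamma_*$ to the linear part. If $\gamma<\gamma_*$, every bounded trajectory can be recovered exponentially fast from noise-free data, with no passivity or matching condition. When the Lipschitz term is confined to a proper subspace, we also assume an algebraic nondegeneracy condition. The observer stores a growing window of data and solves only linear least-squares problems. It works with the same constants for any number of copies coupled through the nonlinear terms. If $\gamma>\gamma_*$, four copies with a suitable time-varying coupling defeat every causal estimator. Finally, output-injection observers whose gains do not depend on the Lipschitz term, including sliding mode observers, can fail for arbitrarily small $\gamma/\gamma_*$.

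## 1 Introduction

A Lur'e system is a linear system in feedback with a static nonlinearity. Maximal monotone feedbacks give models of dry friction, relays and diodes; see the survey [13]. We study state estimation for

$$
\begin{cases}
\dot x=Ax+B\omega+f(t,x)+G\theta(t)+u(t),\\
\omega\in-\mathcal F_t(Cx),\\
y=Fx+\nu .
\end{cases}\tag{1}
$$

Here $x\in\mathbb R^n$, the operator $\mathcal F_t:\mathbb R^m\rightrightarrows\mathbb R^m$ is maximal monotone, and $f(t,\cdot)$ is $\gamma$-Lipschitz with values in a given subspace $\mathcal E\supset\operatorname{im}B+\operatorname{im}G$. The usual choice is $\mathcal E=\mathbb R^n$. The model and the signals $u,y$ are known, while the input $\theta$ and the noise $\nu$ are unknown.

Luenberger-type observers for set-valued Lur'e systems were developed in [12, 17], following [6], and sliding mode observers in [3, 20]. In our notation, Adly and Le [3] require a symmetric $P>0$, a number $\epsilon>0$ and matrices $L_1,L_2,L_3$ such that

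$$
\begin{gathered}
P(A-L_1F)+(A-L_1F)^TP+\gamma P^2+(\gamma+\epsilon)I\le0,\\
B^TP=C-L_2F,\qquad G^TP=L_3F .
\end{gathered}\tag{2}
$$

They ask whether the last equality, the matching condition, can be relaxed or removed. The sequel [2] keeps the passivity equality and allows an unmatched component. It obtains an error bound, and convergence when that component tends to zero.

Other approaches have different requirements. Higher-order sliding modes avoid matching for strongly detectable linear systems [9], but treating $\omega$ as one more unknown input discards monotonicity. The recent design [5] concerns single-valued, sector-bounded feedbacks. Optimization-based estimators [19] assume a nonlinear detectability property and solve programs that are generally nonconvex.

Behind the question of [3] is a more basic one: for which linear parts can the state be estimated at all? Hautus [16] answered it for linear systems. For Lipschitz systems, a link with the distance to unobservability was proposed in [24] and re-examined in [1]. We know of no published exact test for (1), and our main contribution is such a test for networks.

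A *mode* at $s\in\mathbb C$ is a tuple of complex vectors $(e,w,v,d)$ with

$$
(sI-A)e=Bw+v+Gd,\qquad Fe=0,\qquad v\in\mathcal E+i\mathcal E,\qquad |e|=1. \tag{3}
$$

With $\inf\emptyset=+\infty$, define $\gamma_*\in[0,+\infty]$ by

$$
\begin{aligned}
\phi(\alpha,\mu)&=\inf\big\{|v|^2+\mu\operatorname{Re}\langle w,Ce\rangle:\ \text{modes with }\operatorname{Re}s=\alpha\big\},\\
\gamma_*^2&=\inf_{\alpha\ge0}\ \sup_{\mu\ge0}\ \phi(\alpha,\mu).
\end{aligned}\tag{4}
$$

A *network of $k$ copies* is system (1) with each matrix $M$ replaced by $I_k\otimes M$ and $\mathcal E$ replaced by $\mathcal E^k$. The maps $\mathcal F_t$ and $f$ may couple the copies. We prove the following.

- If $\gamma<\gamma_*$, an iterated linear least-squares observer recovers every bounded trajectory of every network. The error decays exponentially, up to a Hölder term in the noise (Theorem 4, Corollary 5). Estimation can also be posed as one strongly convex program (Theorem 6). For $\mathcal E\ne\mathbb R^n$ these results need Assumption 3 below.
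- If $\gamma>\gamma_*$, there is a time-varying network of four copies for which no causal estimator recovers all bounded trajectories (Theorem 7).
- Output injection with gains independent of $f$ cannot in general reach any fixed fraction of $\gamma_*$ (Theorem 8).

Several ideas come from elsewhere. Weighted estimates derived from resolvent bounds go back to Agmon and Nirenberg [4], and we localize as in the IMS formula [14]. Carleman weights are used to convexify inverse problems in [18] and to obtain convergent least-squares iterations in [8]. Reflected resolvents are used as in [22]. The two-frequency construction in Theorem 7 is in the spirit of [23].

Section 2 collects background material, and Section 3 derives a weighted estimate from the test. Section 4 analyzes the observer. Section 5 contains the two negative results, Section 6 gives examples, and Section 7 concludes.

## 2 Notations and mathematical background

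We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm on the time interval in use. Complex scalar products are linear in the first argument, and real subspaces are complexified when complex vectors occur. The letter $K$ denotes constants that may change from line to line. The map $\operatorname{Sign}$ is the subdifferential of $|\cdot|$.

If $\mathcal F$ is maximal monotone, then $\mathcal R=2(I+\mathcal F)^{-1}-I$ is everywhere defined and $1$-Lipschitz [10], and

$$
\omega\in-\mathcal F(q)\iff q+\omega=\mathcal R(q-\omega). \tag{5}
$$

For a linear map $L$ in finite dimension, we have $\operatorname{dist}(x,\ker L)\le K|Lx|$.

Following [25], set
$$
\mathcal X_0=\ker F,\qquad \mathcal X_{k+1}=\ker F\cap A^{-1}(\mathcal X_k+\mathcal E).
$$
This sequence is nonincreasing and is constant from $k=n$ on. Thus $\mathcal V=\mathcal X_n$ satisfies $\mathcal V\subset\ker F$ and $A\mathcal V\subset\mathcal V+\mathcal E$. Fix a linear map $\Lambda:\mathcal V\to\mathcal E$ such that $A_0=A+\Lambda$ maps $\mathcal V$ into itself.

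**Lemma 1.** *On any interval of length at least $1$, every $e\in H^1$ with $\dot e-Ae\in\mathcal E$ a.e. satisfies*
$$
\|\operatorname{dist}(e,\mathcal V)\|\le K\|Fe\|^{2^{-n}}\|e\|_{H^1}^{1-2^{-n}},
$$
*with $K$ independent of the interval.*

*Proof.* Let $D_k=\|\operatorname{dist}(e,\mathcal X_k)\|$, so that $D_0\le K\|Fe\|$. Let $\Pi_k$ be the orthogonal projection onto $(\mathcal X_k+\mathcal E)^\perp$, and put $h=\Pi_ke$. Then $\|h\|\le D_k$ and $\dot h=\Pi_kAe$, so $\|h\|_{H^2}\le K\|e\|_{H^1}$.

The interpolation inequality $\|\dot h\|^2\le K\|h\|\|h\|_{H^2}$ holds uniformly on intervals of length at least $1$. Since $\mathcal X_{k+1}=\ker F\cap\ker\Pi_kA$ and $\|Fe\|\le KD_k\le K\|e\|$, we obtain
$$
D_{k+1}\le K(\|Fe\|+\|\dot h\|)\le K\big(D_k\|e\|_{H^1}\big)^{1/2}.
$$
Iterating $n$ times gives the claim. ∎

## 3 The Hautus test and a weighted estimate

Put $\mathcal B=\operatorname{im}B+\operatorname{im}G\subset\mathcal E$. We use the following assumptions.

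**Assumption 1.** Each $\mathcal F_t$ is maximal monotone, and $t\mapsto\mathcal R_t(q)$ is in $L^2_{\rm loc}$ for every $q$.

**Assumption 2.** Each $f(t,\cdot):\mathbb R^n\to\mathcal E$ is $\gamma$-Lipschitz. The functions $f(\cdot,x)$, $u$ and $\nu$ are in $L^2_{\rm loc}$.

**Assumption 3.** Either (a) $\mathcal E=\mathbb R^n$, or (b) $\langle w,Ce\rangle=0$ whenever $Bw\in\operatorname{im}G$ and $Fe=0$.

**Remark 1.** (i) Condition (b) holds if $(B\ \ G)$ has full column rank.

(ii) For $\gamma>0$, conditions (2) imply $\gamma<\gamma_*$. Indeed, every mode with $\operatorname{Re}s\ge0$ satisfies
$$
2\operatorname{Re}\langle w,Ce\rangle=2\operatorname{Re}\langle (sI-A)e-v,Pe\rangle\ge\gamma|Pe|^2+\gamma+\epsilon-2|v||Pe|\ge\gamma+\epsilon-\frac{|v|^2}{\gamma}.
$$
Hence $\phi(\alpha,2\gamma)\ge\gamma^2+\gamma\epsilon$ for all $\alpha\ge0$.

(iii) Without the set-valued term and with $\mathcal E=\operatorname{im}G$, we have $\gamma_*=\infty$ if $(A,G,F)$ is strongly detectable in the sense of [16], and $\gamma_*=0$ otherwise.

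Under (b), for $z\in\ker F$ the functional $(w,d)\mapsto\langle w,Cz\rangle$ vanishes on $\ker(B\ \ G)$. There is therefore a linear map $N:\ker F\to\mathcal B$ with

$$
\langle w,Cz\rangle=\langle Bw+Gd,Nz\rangle . \tag{6}
$$

Let $\mathcal V^0=\mathcal V\cap\mathcal B$, let $\mathcal V^1$ be its orthogonal complement in $\mathcal V$, and write $z=z^0+z^1$ accordingly. Since $\mathcal V^1\cap\mathcal B=\{0\}$,

$$
|q|\le K\operatorname{dist}(q,\mathcal B)\qquad(q\in\mathcal V^1). \tag{7}
$$

The test allows an arbitrary multiplier on each vertical line. We first show that the multipliers can be chosen with controlled behavior at infinity, and that the test tolerates a perturbation $p$ in

$$
(sI-A)z=v+b+p,\qquad z,p\in\mathcal V,\quad v\in\mathcal E,\quad b\in\mathcal B. \tag{8}
$$

**Lemma 2.** *Let Assumption 3(b) hold, $0<\gamma_1<\gamma_*$ and $\epsilon>0$. Put*
$$
\Phi_\mu(z,v,b)=|v|^2-\gamma_1^2|z|^2+\mu\operatorname{Re}\langle b,Nz\rangle .
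$$
*There are constants $K_1,\bar\mu\ge0$ and a bounded Borel function $\mu:[0,\infty)\to[0,\infty)$ such that $\alpha|\mu(\alpha)-\bar\mu|$ is bounded and*

$$
\Phi_{\mu(\operatorname{Re}s)}(z,v,b)\ge-\epsilon(|z|^2+|v|^2)-K_1|p|^2 \tag{9}
$$

*for all complex solutions of (8) with $\operatorname{Re}s\ge0$.*

*Proof.* By (4) and (6), for each $\alpha\ge0$ there is $\mu_\alpha\ge0$ such that $\Phi_{\mu_\alpha}\ge0$ on the solutions of (8) with $p=0$ and $\operatorname{Re}s=\alpha$.

*Step 1: removing $p$ for large $|s|$.* Choose $R\ge1$ so that $z_p=(sI-A_0)^{-1}p$ exists and satisfies $|z_p|\le2|p|/|s|$ for $|s|\ge R$. Then $(z-z_p,\,v-\Lambda z_p,\,b)$ solves (8) with zero perturbation. Since $|b|\le K(|s||z|+|v|+|p|)$, for every $\mu\ge0$ we get

$$
\big|\Phi_\mu(z,v,b)-\Phi_\mu(z-z_p,v-\Lambda z_p,b)\big|\le K(1+\mu)|p|(|z|+|v|+|p|). \tag{10}
$$

*Step 2: the test at infinity.* For $X=(z^0,q,v)\in\mathcal V^0\times\mathcal V^1\times\mathcal E$ and $|\zeta|=1$, put $b'=q-Az^0-v$ and
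$$
\Psi=|v|^2-\gamma_1^2|z^0|^2,\qquad H=\langle z^0,Nz^0\rangle,\qquad
\ell_\zeta=\operatorname{Re}\big(\zeta\langle z^0,Nq\rangle+\langle b',Nz^0\rangle\big).
$$
Let $\mathcal L$ be the subspace on which $b'\in\mathcal B$. By (7), $|q|\le K(|z^0|+|v|)$ on $\mathcal L$. Every $z^0\in\mathcal V^0$ occurs in some element of $\mathcal L$: take $q=(A_0z^0)^1$ and $v=\Lambda z^0$.

For $X\in\mathcal L$, the triple $(z^0+q/s,\ v+\Lambda q/s,\ sz^0+b')$ solves (8) with $p=-A_0q/s$. Thus (10) gives, for $\operatorname{Re}s=\alpha$ and $|s|\ge R$,

$$
\Psi+\mu_\alpha\big(\operatorname{Re}(sH)+\ell_{s/\bar s}\big)\ge-K_X(1+\mu_\alpha)/|s|, \tag{11}
$$

where $K_X$ does not depend on $s$. We claim that there are $\bar\mu,c\ge0$ such that

$$
\begin{aligned}
\Psi+c\operatorname{Re}H+\bar\mu\ell_\zeta&\ge-\tfrac\epsilon4(|z^0|^2+|v|^2)&&(X\in\mathcal L,\ |\zeta|=1),\\
(\bar\mu+c/\alpha)\operatorname{Re}(sH)&\ge c\operatorname{Re}H&&(z^0\in\mathcal V^0,\ \operatorname{Re}s=\alpha>0).
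\end{aligned}\tag{12}
$$

Choose $\alpha_k\to\infty$ such that $\mu_k=\mu_{\alpha_k}\to\mu_\infty$ and $\alpha_k\mu_k\to c_\infty$ in $[0,\infty]$. If $c_\infty>0$, some $\mu_k$ is positive. Letting $\operatorname{Im}s\to\pm\infty$ in (11) on that line shows that $H$ is real on $\mathcal V^0$.

If $c_\infty<\infty$, then $\mu_k\to0$. Taking $s=\alpha_k$ in (11) gives (12) with $\bar\mu=0$ and $c=c_\infty$.

Suppose $c_\infty=\infty$. Taking $s=\alpha_k$ and dividing (11) by $\alpha_k\mu_k$ gives $H\ge0$. The second line of (12) therefore holds for all $\bar\mu,c\ge0$. Now consider the $X\in\mathcal L$ with $H=0$, and take $s=\alpha_k(1+i\beta)$ with $\beta\in\mathbb R$ fixed. The resulting values of $s/\bar s$ are dense in the unit circle.

- If $\mu_\infty<\infty$, we obtain $\Psi+\mu_\infty\ell_\zeta\ge0$ for all $\zeta$. Set $\bar\mu=\mu_\infty$.
- If $\mu_\infty=\infty$, we obtain $\ell_\zeta\ge0$ for all $\zeta$. Any element of $\mathcal B$ may be added to $v$, so $Nz^0=0$. Varying $\zeta$ then gives $\ell_\zeta=0$. Now (11), with $k$ fixed and $\operatorname{Im}s\to\infty$, gives $\Psi\ge0$. Set $\bar\mu=0$.

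In both cases $\Psi+\bar\mu\ell_\zeta\ge0$ wherever $H=0$. The set of $(X,\zeta)$ with $X\in\mathcal L$, $|z^0|^2+|v|^2=1$ and $|\zeta|=1$ is compact, and $H\ge0$ on it. Hence the first line of (12) holds for large $c$.

*Step 3: large real parts.* Put $\mu(\alpha)=\bar\mu+c/\alpha$. Take a solution of (8) with $p=0$ and $\operatorname{Re}s=\alpha\ge R$, and let $X=(z^0,sz^1,v)$. By (7), $|sz^1|\le K(|z|+|v|)$. Moreover $b'=b-sz^0+Az^1$. Consequently $\operatorname{dist}(X,\mathcal L)\le K(|z|+|v|)/\alpha$ and
$$
\big|\operatorname{Re}\langle b,Nz\rangle-\operatorname{Re}(sH)-\ell_{s/\bar s}\big|\le K(|z|^2+|v|^2)/\alpha .
$$
Apply the second line of (12) at $X$, and the first line at the nearest point of $\mathcal L$. This gives
$$
\Phi_{\mu(\alpha)}\ge-(\epsilon/4+K/\alpha)(|z|^2+|v|^2).
$$
By (10) and Young's inequality, (9) follows for all $p$ and all $\alpha\ge\bar\alpha$, where $\bar\alpha$ is large enough.

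*Step 4: bounded real parts.* Fix $\alpha\in[0,\bar\alpha]$. There is $K_\alpha$ such that, on the line $\operatorname{Re}s=\alpha$,
$$
\Phi_{\mu_\alpha}+\tfrac\epsilon2(|z|^2+|v|^2)+K_\alpha|p|^2\ge0 .
$$
For $|s|\ge R$ this follows from (10). For $|s|\le R$, the solutions of (8) with $|z|^2+|v|^2+|p|^2=1$ form a compact set, on which the sum of the first two terms is positive where $p=0$.

A solution of (8) at $s+\beta$ is a solution at $s$ with perturbation $p-\beta z$. Thus $\mu_\alpha$ satisfies (9), with constant $2K_\alpha$, on all lines sufficiently close to $\operatorname{Re}s=\alpha$. A finite cover of $[0,\bar\alpha]$ defines $\mu$ as a step function on $[0,\bar\alpha)$. ∎

On a window of length $T$, let $\tau\in[0,T]$ denote the distance to its right end. Define

$$
\rho=\tau^{2\lambda}\big(\mathrm e^{-\tau/\lambda}-\mathrm e^{-T/\lambda}\big)^2,\qquad
\delta=\mathrm e^{-T/(2\lambda)},\qquad r=2^{n+1}+1. \tag{13}
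$$

An *increment* is a square-integrable real tuple $\Delta=(e,w,v,d)$ with $e$ absolutely continuous, $v\in\mathcal E$ and $\dot e=Ae+Bw+v+Gd$. It satisfies $\|e\|_{H^1}\le K\|\Delta\|$.

**Lemma 3.** *Let Assumption 3 hold and $0\le\gamma<\gamma_*$. There are $\lambda\ge9$, $c_0>0$, an integer $T_0\ge3$ and a bounded smooth function $\chi(\tau)\ge0$ on $(0,\infty)$ such that every increment on a window of length $T\ge T_0$ satisfies*

$$
\begin{aligned}
Q(\Delta)&:=\int\rho\big(\chi\langle w,Ce\rangle+|v|^2-\gamma^2|e|^2\big)+\delta\|\Delta\|^2+\delta^{1-2r}\|Fe\|^2\\
&\ \ge\ c_0\int\rho|e|^2+\frac\delta2\|\Delta\|^2 .
\end{aligned}\tag{14}
$$

*Proof.* Suppose first that (b) fails, so $\mathcal E=\mathbb R^n$. There are $w_0,d_0$ and a unit vector $e_0\in\ker F$ with $Bw_0+Gd_0=0$ and $\langle w_0,Ce_0\rangle\ne0$. The modes $(e_0,\beta w_0,(sI-A)e_0,\beta d_0)$, $\beta\in\mathbb R$, show that $\phi(\alpha,\mu)=-\infty$ for $\mu>0$. Hence $\gamma_*$ is unchanged when $C$ is replaced by $0$, and (b) then holds. The lemma for that system gives (14) with $\chi=0$. We may therefore assume (b).

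Choose $\gamma_1\in(\gamma,\gamma_*)$ and $\epsilon>0$ with
$$
c_0:=\frac{\gamma_1^2-2\epsilon}{1+2\epsilon}-\gamma^2>0,
$$
and apply Lemma 2. Take the window to be $[-T,0]$, so $\tau=-t$.

*Step 1: projection onto $\mathcal V$.* Let $\mathcal U=(\mathcal V\cap\mathcal E)+\mathcal B$ and $\mathcal W_1=\mathcal E\cap\mathcal U^\perp$. Let $\mathcal W_2$ be a complement of $\mathcal V^0$ in $\mathcal B$, and $\mathcal W_3$ a complement of $\mathcal V+\mathcal E$ in $\mathbb R^n$. Then
$$
\mathbb R^n=\mathcal V\oplus\mathcal W_1\oplus\mathcal W_2\oplus\mathcal W_3,
$$
with associated projections $\pi_0,\dots,\pi_3$. Put
$$
z=\pi_0e,\qquad \eta=e-z,\qquad p=\pi_0A\eta,\qquad h_i=\pi_i(\dot\eta-A\eta).
$$
Since $\dot\eta-A\eta\in\mathcal V+\mathcal E$, we have $h_3=0$. With $v_0=v-h_1\in\mathcal E$ and $b_0=Bw+Gd-h_2\in\mathcal B$, it follows that
$$
\dot z=Az+v_0+b_0+p .
$$
The vector $v_0-\Lambda z+b_0=\dot z-A_0z-p$ lies in $\mathcal V\cap\mathcal E$. Hence $v_0-\Lambda z\in\mathcal U$ is orthogonal to $h_1$. Using also (6), we get

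$$
\begin{aligned}
|v|^2&\ge|v_0|^2+2\langle\Lambda z,h_1\rangle,\\
\langle w,Ce\rangle&=\langle b_0,Nz\rangle+\langle h_2,Nz\rangle+\langle w,C\eta\rangle .
\end{aligned}\tag{15}
$$

*Step 2: a Hardy inequality.* In this step and the next, $K$ is independent of $\lambda\ge9$ and $T$. Put $(Z,V,Y)=\sqrt\rho\,(z,v_0,b_0)$. Then

$$
\dot Z+\frac\lambda\tau Z=AZ+V+Y+P,\qquad
P=\sqrt\rho\,p+\frac1\lambda\big(Z+\tau^\lambda\mathrm e^{-T/\lambda}z\big). \tag{16}
$$

Extend these functions by zero outside the window; note that $Z$ vanishes at both ends. Let $U=\dot Z^1+\lambda Z^1/\tau$. By (7) and (16), $|U|\le K(|Z|+|V|+|P|)$. Integration by parts gives $\int\langle U,Z^1\rangle/\tau=(\lambda-\frac12)\|Z^1/\tau\|^2$. Therefore

$$
\|Z^1/\tau\|\le\frac K\lambda\big(\|Z\|+\|V\|+\|P\|\big). \tag{17}
$$

*Step 3: localization.* Fix a real $\psi\in C_c^\infty(-1,1)$ with $\int\psi^2=1$, and define $c_\lambda$ by $c_\lambda\int\psi(\sigma)^2\mathrm e^{\sigma/\sqrt\lambda}d\sigma=1$. For $j\in\mathbb R$ and $t<0$ set
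$$
\psi_j=\psi(\sqrt\lambda\ln\tau-j),\qquad
\alpha_j=c_\lambda\lambda\,\mathrm e^{-j/\sqrt\lambda},\qquad
\beta_j=\dot\psi_j+(\alpha_j-\lambda/\tau)\psi_j .
$$
A change of variable gives the first two identities below, and they imply the third:
$$
\int\psi_j^2\,dj=1,\qquad\int\alpha_j\psi_j^2\,dj=\frac\lambda\tau,\qquad\int\psi_j\beta_j\,dj=0 .
$$
For fixed $t$, only an interval of $j$ of length $2$ contributes. On it $|\ln(\alpha_j\tau/\lambda)|\le2/\sqrt\lambda$, so $\alpha_j\ge\lambda/(2\tau)$ and $|\beta_j|\le K\sqrt\lambda/\tau$.

By (16), the function $\psi_jZ\in H^1(\mathbb R)$ satisfies
$$
\Big(\frac d{dt}+\alpha_j-A\Big)(\psi_jZ)=\psi_jV+(\psi_jY+\beta_jZ^0)+(\psi_jP+\beta_jZ^1).
$$
The three terms on the right lie in $\mathcal E$, $\mathcal B$ and $\mathcal V$ respectively. Taking Fourier transforms thus gives solutions of (8) on the line $\operatorname{Re}s=\alpha_j$. Apply (9), use Plancherel's theorem, and integrate over $j$. Fubini's theorem applies because $Z/\tau\in L^2$. We obtain
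$$
\int\Big(\Phi_{\chi_0}(Z,V,Y)+\chi_1\langle Z^0,NZ\rangle\Big)\ge-\epsilon\big(\|Z\|^2+\|V\|^2\big)-2K_1\|P\|^2-K\lambda\|Z^1/\tau\|^2,
$$
where
$$
\chi_0=\int\mu(\alpha_j)\psi_j^2\,dj,\qquad
\chi_1=\int\big(\mu(\alpha_j)-\bar\mu\big)\psi_j\beta_j\,dj .
$$
By Lemma 2, $|\mu(\alpha_j)-\bar\mu|\le K\tau/\lambda$ for the contributing $j$, so $|\chi_1|\le K/\sqrt\lambda$.

Insert (17) and the formula for $P$, and fix $\lambda$ large. Since $T^{2\lambda}\mathrm e^{-2T/\lambda}\le K_\lambda\delta^2$, we get

$$
\int\rho\Big((1+2\epsilon)|v_0|^2+\chi_0\langle b_0,Nz\rangle-(\gamma_1^2-2\epsilon)|z|^2\Big)\ge-K_\lambda\big(\|p\|^2+\delta^2\|z\|^2\big). \tag{18}
$$

*Step 4: return to $\Delta$.* From now on $K$ may depend on $\lambda$. The function $\chi_0$ is smooth, and $\chi_0$ and $\tau\chi_0'$ are bounded. Hence $\rho$ and $\rho\chi_0$ are bounded and Lipschitz uniformly in $T$, and both vanish at the ends of the window.

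After an integration by parts, the weighted integrals of the terms of (15) containing $h_1$ or $h_2$ are at most $K\|\eta\|\|\Delta\|$ in absolute value. The same bound holds for the term $\langle w,C\eta\rangle$, for $\|p\|^2$, and for $\int\rho\,\big||e|^2-|z|^2\big|$. With $\chi=\chi_0/(1+2\epsilon)$, inequality (18) and Lemma 1 give, for $\Delta\neq0$,
$$
\int\rho\big(\chi\langle w,Ce\rangle+|v|^2-\gamma^2|e|^2\big)\ge c_0\int\rho|e|^2-K\big(a^{2^{-n}}+\delta^2\big)\|\Delta\|^2,
$$
where $a=\|Fe\|/\|\Delta\|$ is bounded independently of $\Delta$ and $T$.

If $a\le\delta^{r-1}$, then $a^{2^{-n}}\le\delta^2$, and the loss is at most $\frac\delta2\|\Delta\|^2$ for large $T$. If $a>\delta^{r-1}$, then $\delta^{1-2r}\|Fe\|^2\ge\delta^{-1}\|\Delta\|^2$, which exceeds the loss for large $T$. This proves (14). ∎

## 4 Well-posedness and the convergence analysis

A *trajectory* of (1) is a locally square-integrable tuple $\xi^*=(x^*,\omega^*,f(\cdot,x^*),\theta^*)$ that satisfies (1) a.e. It is *bounded by $M$* if $|\xi^*|\le M$ a.e. Uniqueness of solutions of (1) is not assumed.

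Fix the parameters of Lemma 3 and a window $[t-T,t]$ with $t\ge T\ge T_0$. Let $\mathcal H$ be the closed affine space of tuples $\xi=(x,\omega,\varphi,\theta)\in L^2$ with $x$ absolutely continuous and
$$
\dot x=Ax+B\omega+\varphi+G\theta+u,\qquad\varphi\in\mathcal E .
$$
For $\xi'\in L^2$, let $\mathcal S\xi'$ minimize over $\xi\in\mathcal H$ the quadratic cost

$$
\begin{aligned}
J(\xi;\xi')={}&\int\rho\Big(\frac\chi4\big|Cx+\omega-\mathcal R(Cx'-\omega')\big|^2+|\varphi-f(x')|^2\Big)\\
&+\delta\|\xi\|^2+\delta^{1-2r}\|Fx-y\|^2 ,
\end{aligned}\tag{19}
$$

where the time arguments of $\mathcal R$ and $f$ are omitted. The proposed observer is

$$
\xi_0=0,\qquad\xi_{k+1}=\mathcal S\xi_k,\qquad\tilde x_T(t)=x_k(t)\quad\text{for }k=\lceil\delta^{-2}\rceil . \tag{20}
$$

Each step is a linear least-squares problem with the same quadratic part. The nonlinear maps enter only through pointwise evaluations of $f$ and of the resolvent of $\mathcal F_t$.

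**Theorem 4.** *Let Assumptions 1–3 hold and $\gamma<\gamma_*$. For all $t\ge T\ge T_0$:*

*(i) The map $\mathcal S$ is well defined and has a unique fixed point. Its iterates converge geometrically from every starting point.*

*(ii) Every trajectory with input $u$ and output $y=Fx^*+\nu$ satisfies*

$$
|\tilde x_T(t)-x^*(t)|\le K\delta^{1/(4\lambda+4)}\big(\|\xi^*\|+\delta^{-r}\|\nu\|\big), \tag{21}
$$

*where the norms are taken on $[t-T,t]$.*

*The parameters and $K$ depend only on $A,B,C,G,F,\mathcal E,\gamma$. The same parameters and constant work for networks of any number of copies.*

*Proof.* Inequality (14) is additive over copies, and copying does not change operator norms. The argument below therefore covers networks too.

(i) Define
$$
\begin{aligned}
\|\Delta\|_+^2&=\int\rho\Big(\frac\chi4|Ce+w|^2+|v|^2\Big)+\delta\|\Delta\|^2+\delta^{1-2r}\|Fe\|^2,\\
\|\Delta\|_-^2&=\int\rho\Big(\frac\chi4|Ce-w|^2+\gamma^2|e|^2\Big).
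\end{aligned}
$$
Then $Q=\|\cdot\|_+^2-\|\cdot\|_-^2$ and $\|\cdot\|_-\le K\|\cdot\|$. Also, $\|\cdot\|_+$ is equivalent to $\|\cdot\|$ for fixed $T$.

Write $J(\xi;\xi')=\|\mathsf P\xi-\mathsf N(\xi')\|^2$, where $\mathsf P$ is linear and $\|\mathsf P\xi\|=\|\xi\|_+$. The minimizer exists and is unique, because $\mathsf P\mathcal S\xi'$ is the orthogonal projection of $\mathsf N(\xi')$ onto the closed affine space $\mathsf P\mathcal H$. Projections are nonexpansive, so the Lipschitz bounds on $\mathcal R$ and $f$ give
$$
\|\mathcal S\xi'-\mathcal S\xi''\|_+\le\|\xi'-\xi''\|_- .
$$
Differences of elements of $\mathcal H$ are increments. For these, (14) yields $\|\Delta\|_+^2\ge(1+\delta/K)\|\Delta\|_-^2$. Thus $\mathcal S$ is a strict contraction of $\mathcal H$. Denote its fixed point by $\hat\xi$.

(ii) Put $\Delta=\hat\xi-\xi^*$ and $E^2=\|\xi^*\|^2+\delta^{-2r}\|\nu\|^2$. Since $\xi^*\in\mathcal H$, the projection property and (5) give
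$$
\|\Delta\|_+^2\le J(\xi^*;\hat\xi)\le\|\Delta\|_-^2+\delta E^2 .
$$
Hence $Q(\Delta)\le\delta E^2$, and (14) implies

$$
\int\rho|e|^2\le K\delta E^2,\qquad\|\Delta\|+\|\dot e\|\le KE . \tag{22}
$$

We have $\rho\ge\tau^{2\lambda}/K$ for $\tau\le2$. With $h=\delta^{1/(2\lambda+2)}$, it follows that
$$
|e(t)|^2\le\frac2h\int_h^{2h}|e(t-\tau)|^2d\tau+4h\|\dot e\|^2\le K\big(h^{-2\lambda-1}\delta+h\big)E^2\le KhE^2 .
$$
This is (21) for the fixed point. Finally, $\|\hat\xi\|\le KE$, so part (i) gives
$$
|x_k(t)-\hat x(t)|\le K\|\xi_k-\hat\xi\|\le K\delta^{-1/2}(1+\delta/K)^{-(k-1)/2}E .
$$
For $k\ge\delta^{-2}$ this is at most $K\delta E$. ∎

The parameter $\delta$ plays a role similar to the guiding function of [3]. Letting it decay gives exact convergence. In the presence of noise, Lepskii's rule [21] selects it without knowledge of the noise level.

**Corollary 5.** *Under the hypotheses of Theorem 4, there are $K,\kappa,\vartheta>0$ such that the following hold for $t\ge T_0$ and all trajectories bounded by $M>0$.*

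*(i) If $\nu=0$, the choice $T=t$ gives $|\tilde x_t(t)-x^*(t)|\le KM\mathrm e^{-\kappa t}$.*

*(ii) There is a causal estimate $\tilde x$, which uses $M$ but not $\bar\nu=\operatorname{ess\,sup}|\nu|$, such that*
$$
|\tilde x(t)-x^*(t)|\le KM\big(\mathrm e^{-\kappa t}+(\bar\nu/M)^\vartheta\big).
$$

*Proof.* Let $\kappa=1/(16\lambda(\lambda+1))$ and $\kappa'=r/(2\lambda)$. By (21),
$$
|\tilde x_T(t)-x^*(t)|\le K_2\mathrm e^{-\kappa T}\big(M+\mathrm e^{\kappa'T}\bar\nu\big),
$$
which proves (i).

For (ii), put $R_T=2K_2M\mathrm e^{-\kappa T}$. Let $\hat T$ be the largest integer in $[T_0,t]$ such that $|\tilde x_{\hat T}(t)-\tilde x_T(t)|\le2R_T$ for all integers $T\in[T_0,\hat T]$. Let $\tilde x(t)$ be the projection of $\tilde x_{\hat T}(t)$ onto the ball of radius $M$, and set $\vartheta=\kappa/\kappa'$.

If $\bar\nu>M\mathrm e^{-\kappa'T_0}$, the trivial bound $2M$ suffices. Otherwise, let $T^*$ be the largest integer at most $t$ with $\mathrm e^{\kappa'T^*}\bar\nu\le M$. For $T_0\le T\le T^*$ the error of $\tilde x_T(t)$ is at most $R_T$, so $\hat T\ge T^*$. The error of $\tilde x(t)$ is therefore at most $3R_{T^*}$. Since either $T^*>t-1$ or $\mathrm e^{-\kappa'(T^*+1)}<\bar\nu/M$, the claim follows. ∎

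Lemma 3 also gives a variational principle of Brezis–Ekeland type [11]. At each time, define
$$
\begin{aligned}
\Gamma_1(q,\omega)&=\sup\{\langle\omega-\omega',q-q'\rangle:\ \omega'\in-\mathcal F(q')\},\\
\Gamma_2(x,\varphi)&=\sup_{x'}\big\{|\varphi-f(x')|^2-\gamma^2|x-x'|^2\big\}.
\end{aligned}
$$
Up to a bilinear term and a sign convention, $\Gamma_1$ is the Fitzpatrick function [15].

**Theorem 6.** *Under the hypotheses of Theorem 4, let $(u,y)$ come from a trajectory. With $0\cdot\infty=0$, the functional*
$$
\mathcal J(\xi)=\int\rho\big(\chi\Gamma_1(Cx,\omega)+\Gamma_2(x,\varphi)\big)+\delta\|\xi\|^2+\delta^{1-2r}\|Fx-y\|^2
$$
*is strongly convex on $\mathcal H$. It has a unique minimizer, whose state at time $t$ satisfies (21).*

*Proof.* By (5), the graph of $-\mathcal F$ is continuously parametrized by $q'-\omega'\in\mathbb R^m$. Both suprema may thus be taken over countable sets, so they are measurable, and they are lower semicontinuous in their arguments. The choices $q'-\omega'=q-\omega$ and $x'=x$ show that they are nonnegative. They vanish along $\xi^*$, so $\mathcal J(\xi^*)=\delta E^2$. By Fatou's lemma, $\mathcal J$ is lower semicontinuous.

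The functions $\Gamma_1-\langle\omega,q\rangle$ and $\Gamma_2-|\varphi|^2+\gamma^2|x|^2$ are suprema of affine functions. Hence $\mathcal J-Q$ is convex, and (14) makes $\mathcal J$ strongly convex on $\mathcal H$. It therefore has a unique minimizer $\check\xi$. Testing both suprema with $\xi^*$ gives
$$
Q(\check\xi-\xi^*)\le2\mathcal J(\check\xi)+2\delta E^2\le4\delta E^2 .
$$
Thus (22) holds for $\check\xi-\xi^*$, and (21) follows as before. ∎

**Remark 2.** (i) Without noise, accuracy $\varepsilon$ needs a window of length $O(1+\ln^+(M/\varepsilon))$. The number of least-squares problems in (20) is then polynomial in $M/\varepsilon$ and independent of the size of the network.

(ii) By Remark 1, the test holds whenever (2) does. In that case the observer of [3] retains two advantages: it is finite-dimensional, and it needs no bound on the state.

## 5 Sharpness and a limitation of output injection

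A *causal estimator* is any rule that assigns an estimate $\tilde x(t)$ to the restriction of $(u,y)$ to $[0,t]$. It may depend on the whole model, and no regularity is required.

**Theorem 7.** *If $\gamma>\gamma_*$, there is a time-varying network of four copies, satisfying Assumptions 1 and 2, with the following property. For every causal estimator there are a bounded input $u$ and a bounded trajectory, with $\nu=0$, such that*
$$
\limsup_{t\to\infty}|\tilde x(t)-x(t)|\ge\tfrac12 .
$$

*Proof.* Choose $\alpha\ge0$ with $\sup_\mu\phi(\alpha,\mu)<\gamma^2$. Let $\mathcal K\subset\mathbb R^2$ be the convex hull of the pairs $(\operatorname{Re}\langle w,Ce\rangle,|v|^2)$ over the modes with $\operatorname{Re}s=\alpha$.

Suppose that one of these modes has $Ce\ne0$. Replacing $(w,v)$ by $(w-\beta Ce,\ v+\beta BCe)$, with $\beta$ large, gives a point of $\mathcal K$ with negative first coordinate. We claim that $\mathcal K$ meets the quadrant $\{k_1<0,\ k_2<\gamma^2\}$. Otherwise, separation gives $\mu,\mu'\ge0$, not both zero, with $\mu k_1+\mu'k_2\ge\mu'\gamma^2$ on $\mathcal K$. The point just found forces $\mu'>0$. Then $\phi(\alpha,\mu/\mu')\ge\gamma^2$, a contradiction.

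A point of $\mathcal K$ in the quadrant is a convex combination of three pairs. Decreasing its first coordinate until it reaches an edge of their triangle, we need only two pairs, with weights $\sigma_1,\sigma_2$.

If instead $Ce=0$ for all modes on the line, take one with $|v|<\gamma$ and use it twice, with weights $1/2$.

In either case, let the two modes be $(e_j,w_j,v_j,d_j)$ at $\alpha+i\beta_j$. Put
$$
X(t)=\big(\sqrt{\sigma_1}\,\mathrm e^{i\beta_1t}e_1,\ \sqrt{\sigma_2}\,\mathrm e^{i\beta_2t}e_2\big)\in(\mathbb C^n)^2\cong(\mathbb R^n)^4,
$$
and define $W,V,D$ in the same way. With the matrices acting on each copy,
$$
\dot X+\alpha X=AX+BW+V+GD,\qquad FX=0,\qquad|X|=1,\qquad|V|<\gamma .
$$
Let $f(t,x)=\langle x,X(t)\rangle V(t)$. In the first case, $c=-\langle W,CX\rangle$ is a positive constant, and we set $\mathcal F_t(q)=c^{-1}\langle q,W(t)\rangle W(t)$. In the second case, $CX=0$, and we set $\mathcal F_t=|W|\operatorname{Sign}$. Assumptions 1 and 2 hold.

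For every Lipschitz function $a$ with $|a|\le1$, the signals
$$
x=aX,\qquad\omega=aW,\qquad\theta=aD,\qquad u=(\dot a-\alpha a)X
$$
give a bounded trajectory with $y=0$. If $\alpha=0$, the choices $a=1$ and $a=-1$ produce the same data, and the conclusion follows.

If $\alpha>0$, let $h=\alpha^{-1}\ln4$. Let $\varsigma$ equal $\varsigma_j\in\{-1,1\}$ on $(jh,(j+1)h]$, and put
$$
a(t)=-\alpha\int_t^\infty\mathrm e^{\alpha(t-t')}\varsigma(t')\,dt' .
$$
Then $|a|\le1$, $u=\alpha\varsigma X$, and $\varsigma_ja(jh)\le-\frac34+\frac14=-\frac12$. The estimate $\tilde x(jh)$ depends only on $\varsigma_0,\dots,\varsigma_{j-1}$. Choose $\varsigma_j$ inductively so that $\varsigma_j\langle\tilde x(jh),X(jh)\rangle\ge0$. The error at every time $jh$ is then at least $1/2$. ∎

**Remark 3.** Suppose there is a real mode at a real $s\ge0$ with $|v|\le\gamma$ and either $\langle w,Ce\rangle<0$ or $Ce=0$. Then the same construction, with $X=e$, needs only one copy.

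Next we show why the usual observer structure cannot reach $\gamma_*$. For a plant with no set-valued term and no unknown input, consider

$$
\begin{cases}
\dot{\tilde x}=A\tilde x+f(t,\tilde x-Le_y)+u+g,\\
(g,\dot\zeta)\in\Theta(t,\zeta,e_y),\qquad\zeta(0)=\zeta_0,\\
e_y=F\tilde x-y .
\end{cases}\tag{23}
$$

The internal state $\zeta$ has any finite dimension. The map $\Theta$ is upper semicontinuous, has nonempty convex compact values, and has linear growth on bounded time intervals. This form covers linear injection, the standard sliding mode injections of any order, and their guided continuous approximations.

**Theorem 8.** *Let $0<\gamma\le1$ and $a\ge\frac{10}\gamma\ln\frac{23}{\gamma^2}$. Take $\mathcal E=\mathbb R^3$, $B=0$, $C=0$, $G=0$ and*
$$
A=\begin{pmatrix}a&1&0\\0&a&1\\0&0&a\end{pmatrix},\qquad F=(1\ \ 0\ \ 0).
$$
*Then $\gamma_*=\sqrt3/2$. However, for every $(L,\Theta,\zeta_0)$ there is an $f$ satisfying Assumption 2 such that (23) has an unbounded solution while $x=0$, $u=0$ and $\nu=0$.*

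*Proof.* With $s'=s-a$, a mode has $e=(0,e_2,e_3)$ and $v=(-e_2,\ s'e_2-e_3,\ s'e_3)$. Hence $|v|^2\ge1+|s'|^2-|s'|\ge3/4$, with equality at $s'=1/2$, $e_2=e_3$.

Put $\Pi=I-LF$ and $\tilde x=\mathrm e^{at}E$. It suffices to construct a solution of
$$
\dot E=(E_2,E_3,0)+V+\mathrm e^{-at}g,\qquad|V|\le\gamma|\Pi E|,\qquad(g,\dot\zeta)\in\Theta(t,\zeta,\mathrm e^{at}E_1)
$$
with $\mathrm e^{at}E$ unbounded. We can then take $f(t,x)=\langle x,\Pi E\rangle V/|\Pi E|^2$, with $f=0$ where $\Pi E=0$.

Let $h=\gamma/10$. Suppose we have two solutions on $[0,kh]$ with the same $E_1,g,\zeta$, whose difference $d$ at time $kh$ satisfies $|d_3|=D_k>0$ and $|d_2|\le hD_k$. For $k=0$, take the initial states $0$ and $(0,0,1)$.

Split solution $i\in\{1,2\}$ into two branches $E^{i\pm}$. On the next interval of length $h$, let all four branches share $E_1,g,\zeta$, and set
$$
V^{i\pm}=\Big(b-E_2^{i\pm},\ 0,\ \pm\tfrac\gamma2\min\{|\Pi E^{i\pm}|,D_k\}\Big),\qquad
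b=\min_{i,\pm}\Big(E_2^{i\pm}+\tfrac\gamma2|\Pi E^{i\pm}|\Big).
$$
The resulting inclusion is upper semicontinuous with convex compact values and linear growth, so it has a solution on the interval [7].

We check the bound on $V$. For two branches of the same solution, $d_3$ is monotone and starts at zero, so $|d_2|\le h|d_3|$ and $|d_3|\le0.1D_k$. For branches of different solutions, $0.9D_k\le|d_3|\le1.1D_k$ and $|d_2|\le2.1hD_k$. Since $\Pi d=d$, any two branches $E,E'$ satisfy
$$
|E_2-E_2'|\le\tfrac\gamma2|d|\le\tfrac\gamma2\big(|\Pi E|+|\Pi E'|\big).
$$
Consequently $|b-E_2|\le\frac\gamma2|\Pi E|$, and $|V|\le\gamma|\Pi E|$ on every branch.

Branches of different solutions are at distance at least $0.9D_k$. The four numbers $\min\{|\Pi E^{i\pm}|,D_k\}$ therefore sum to at least $1.8D_k$. For some $i$, the sum over its two branches has time average at least $0.9D_k$. Keep this pair. It satisfies the induction hypothesis with
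$$
D_{k+1}\ge0.45\gamma hD_k=0.045\gamma^2D_k .
$$
The two kept branches are within $0.2D_k$ of each other. Hence, at some time in the interval, both satisfy $|\Pi E|\ge0.35D_k$.

The common pasts of the successive pairs are nested and define a solution on $[0,\infty)$. On $[kh,(k+1)h]$ it coincides with a kept branch. Thus $|\Pi\tilde x|$ reaches $0.35\,(0.045\gamma^2\mathrm e^{ah})^k\ge0.35\,(1.035)^k$ on that interval. ∎

## 6 Examples

**Example 1.** Consider a two-disc rotor of the type studied in [2], with friction on the lower disc and an unknown torque on the upper one. Only the twist angle is measured:
$$
A=\begin{pmatrix}0&1&-1\\-k_1&-a_1&0\\k_2&0&-a_2\end{pmatrix},\quad
B=C^T=\begin{pmatrix}0\\0\\1\end{pmatrix},\quad
G=\begin{pmatrix}0\\1\\0\end{pmatrix},\quad F=(1\ \ 0\ \ 0),
$$
with $a_2>0$ and $\mathcal E=\{0\}\times\mathbb R^2$. Assumption 3(b) holds. Matching is impossible, since $FG=0$ would force $G^TPG=0$. Treating friction as a second unknown input also fails, because $(A,(B\ \ G),F)$ is not strongly detectable.

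The modes have $e_1=0$, $e_2=e_3$ and $w=(s+a_2)e_3-v_3$. Minimizing over $v$ gives
$$
\phi(\alpha,\mu)=\frac{\mu(\alpha+a_2)}2-\frac{\mu^2}8,\qquad\gamma_*=\frac{a_2}{\sqrt2}.
$$
Below this value, Corollary 5 applies to every maximal monotone friction law. Above it, Remark 3 applies with $s=0$, $e_3=1/\sqrt2$ and $v=(0,0,\gamma)$. The threshold is therefore sharp for a single rotor.

**Example 2.** The order of the infimum and supremum in (4) matters. Take $\mathcal E=\mathbb R^3$, $G=0$, and the linear part
$$
\dot x_1=-x_1+\omega_1,\qquad\dot x_2=-\omega_2,\qquad\dot x_3=x_2,\qquad Cx=(x_1,x_2),\qquad y=x_3 .
$$
The passivity equality in (2) would require $P_{22}=-1$. The modes have $w_1=(s+1)e_1-v_1$, $w_2=v_2-se_2$ and $v_3=-e_2$. Hence
$$
\phi(\alpha,\mu)=\min\{\mu(\alpha+1),\ 1-\mu\alpha\}-\mu^2/4 .
$$
Every constant $\mu$ gives $\inf_\alpha\phi(\alpha,\mu)\le0$. The optimal choice is $\mu=1/(2\alpha+1)$, with value $\frac12+\frac\mu2-\frac{\mu^2}4$. Thus $\gamma_*=1/\sqrt2$, although no constant multiplier certifies any positive Lipschitz constant.

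## 7 Conclusion and perspectives

Under Assumptions 1–3, the number $\gamma_*$ is the exact threshold for estimating bounded trajectories in networks of set-valued Lur'e systems with unknown inputs. For such trajectories, the inequality $\gamma<\gamma_*$ replaces the Riccati, passivity and matching conditions in (2), and estimation reduces to linear least squares.

We have not treated the case $\gamma=\gamma_*$. For a single copy, or for time-invariant couplings, the test remains sufficient, but we have not shown it to be necessary in general. The rate and noise exponents obtained here are not optimized and may be very small. It would be useful to find their best values, and to extend the test to several independent monotone channels.

## References

1. C. Aboky, G. Sallet, J.-C. Vivalda, Observers for Lipschitz non-linear systems, *Int. J. Control* 75 (2002), 204–212.
2. S. Adly, J. Huang, B. K. Le, Sliding mode observers for set-valued Lur'e systems with uncertainties beyond observational range, arXiv:2402.06139.
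3. S. Adly, B. K. Le, Sliding mode observer for set-valued Lur'e systems and chattering removing, *Nonlinear Anal. Hybrid Syst.* 50 (2023), 101406.
4. S. Agmon, L. Nirenberg, Properties of solutions of ordinary differential equations in Banach space, *Comm. Pure Appl. Math.* 16 (1963), 121–239.
5. A. M. Annabi, Observer design for Lur'e-type systems via injection of a reconstructed nonlinear output, arXiv:2606.24656.
6. M. Arcak, P. Kokotović, Nonlinear observers: a circle criterion design and robustness analysis, *Automatica* 37 (2001), 1923–1930.
7. J.-P. Aubin, A. Cellina, *Differential Inclusions*, Springer, 1984.
8. L. Baudouin, M. de Buhan, S. Ervedoza, Global Carleman estimates for waves and applications, *Comm. Partial Differential Equations* 38 (2013), 823–859.
9. F. J. Bejarano, L. Fridman, A. Poznyak, Unknown input and state estimation for unobservable systems, *SIAM J. Control Optim.* 48 (2009), 1155–1178.
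10. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
11. H. Brezis, I. Ekeland, Un principe variationnel associé à certaines équations paraboliques, *C. R. Acad. Sci. Paris Sér. A* 282 (1976), 971–974.
12. B. Brogliato, W. P. M. H. Heemels, Observer design for Lur'e systems with multivalued mappings: a passivity approach, *IEEE Trans. Automat. Control* 54 (2009), 1996–2001.
13. B. Brogliato, A. Tanwani, Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability, *SIAM Rev.* 62 (2020), 3–129.
14. H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, *Schrödinger Operators*, Springer, 1987.
15. S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20 (1988), 59–65.
16. M. L. J. Hautus, Strong detectability and observers, *Linear Algebra Appl.* 50 (1983), 353–368.
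17. J. Huang, Z. Han, X. Cai, L. Liu, Adaptive full-order and reduced-order observers for the Lur'e differential inclusion system, *Commun. Nonlinear Sci. Numer. Simul.* 16 (2011), 2869–2879.
18. M. V. Klibanov, Global convexity in a three-dimensional inverse acoustic problem, *SIAM J. Math. Anal.* 28 (1997), 1371–1388.
19. S. Knüfer, M. A. Müller, Nonlinear full information and moving horizon estimation: robust global asymptotic stability, arXiv:2105.02764.
20. B. K. Le, Sliding mode observers for time-dependent set-valued Lur'e systems subject to uncertainties, *J. Optim. Theory Appl.* 194 (2022), 290–305.
21. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990), 454–466.
22. P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979), 964–979.
23. A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control* 3 (1993), 301–319.
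24. R. Rajamani, Y. M. Cho, Existence and design of observers for nonlinear systems: relation to distance to unobservability, *Int. J. Control* 69 (1998), 717–731.
25. W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed., Springer, 1985.
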